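\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Linear Protocols for Multi-Server Private Linear Transformation:\\ Converse Bounds Beyond Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multi-server Private Linear Transformation with joint privacy. A user computes $L$ MDS-coded linear combinations of $D$ out of $K$ messages that are replicated on $N$ non-colluding servers, and no server may learn which $D$ messages are used. The capacity is known to be at least $(1+1/N+\dots+1/N^{K-D+L-1})^{-1}$. When $L$ divides $K-D$, a reduction from retrieval with side information shows that it is at most $(1+1/N+\dots+1/N^{(K-D)/L})^{-1}$. These bounds approach $1-1/N$ with exponents that differ by a factor of $L$, and Esmati and Heidarzadeh left open whether the upper bound is tight. We address this question for linear protocols, over any field and with any message length. First, for $L\ge2$ and $D\ge N$, we show that the linear capacity exceeds $1-1/N$ by at most $C\,(3L^3\ln(4L)/N)^{K-D}$, where $C$ depends only on $N$ and $L$. In this range the exponent is therefore $\log N-O(\log L)$, so for fixed $L$ and large $N$ it is the lower bound that has the right exponent. Second, for every $N\ge2$, $L\ge2$ and $D\ge L+2$, we show that the linear capacity is below the upper bound by an explicit margin whenever $K-D$ is a multiple of $L$ and at least $2L$. We do not determine the linear capacity exactly, and the results do not cover nonlinear protocols.
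\end{abstract}

\section{Introduction}
In this work, we study \emph{Private Linear Transformation with joint privacy} (JPLT) with multiple servers. Each of $N$ non-colluding servers holds the same $K$ independent messages. A user wants $L$ linear combinations of $D$ of them, with coefficients that form a maximum distance separable (MDS) matrix. The set of these $D$ messages must be hidden from every server, whereas the coefficients may be revealed. The aim is to download as little as possible.

With one server, the capacity is $L/(K-D+L)$~\cite{HES}. Thus the $K-D$ messages' worth of overhead that privacy requires is paid once and shared by all $L$ combinations. The basic question for several servers is whether the overhead can be shared in a similar way.

Esmati and Heidarzadeh~\cite{EH} and Kazemi and Sprintson~\cite{KS} found the multi-server capacity for $L=1$. For general $L$, both works showed that a JPLT protocol solves multi-message Private Information Retrieval (PIR) with private side information~\cite{SSM}. When $L\mid(K-D)$, this bounds the capacity from above by
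\begin{equation}\label{eq:upper}
\Big(1+\frac1N+\dots+\frac1{N^{(K-D)/L}}\Big)^{-1}.
\end{equation}
In the other direction, \cite{EH} combines the single-server protocol with $L$ separate runs of the private computation scheme of Sun and Jafar~\cite{SJpc}. This gives a linear protocol of rate
\begin{equation}\label{eq:lower}
\Big(1+\frac1N+\dots+\frac1{N^{K-D+L-1}}\Big)^{-1}.
\end{equation}
The bound~\eqref{eq:upper} is tight for $L=1$, and also for $L=D$, where the problem is multi-message PIR~\cite{BU,KS}. Its tightness in general was left open in~\cite[Remark~2]{EH}.

A related problem is multi-message private computation, in which the coefficients are hidden as well. Gholami \emph{et al.}~\cite{GWJ} determined its capacity within a factor of two. A converse for that problem would not carry over to JPLT, because JPLT asks for less privacy.

\subsection{Main Contributions}
We prove two converse theorems for protocols whose answers are linear combinations of message symbols. The protocols of~\cite{EH,KS,SJpc,BU,GWJ} are all of this kind. We allow any field, any message length, randomized queries, answers of variable length, and unequal treatment of the servers.

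Our first result concerns the rate at which the linear capacity approaches $1-1/N$ as $K-D$ grows. By~\eqref{eq:upper} and~\eqref{eq:lower}, the exponent lies between $(\log N)/L$ and $\log N$. For $L\ge2$ and $D\ge N$, we show that it is within an additive term $\log(3L^3\ln 4L)$ of $\log N$. Hence, for fixed $L$ and large $N\le D$, computing the $L$ combinations one at a time gives asymptotically the best exponent among linear protocols.

Our second result needs no lower bound on the number of servers. For all $N\ge2$, $L\ge2$ and $D\ge L+2$, the exponent is strictly larger than $(\log N)/L$. Moreover, if $(K-D)/L$ is an integer and at least $2$, then linear protocols cannot attain or approach~\eqref{eq:upper}. In this range, the question in~\cite{EH} has a negative answer for linear protocols.

Both proofs use a fact that the reduction from side information discards. A downloaded combination can be corrected by demanded combinations so that it avoids any chosen $L$ of the $D$ messages. There are $\binom DL$ such corrections, but they span a space of dimension at most $L(D-L)+1$. The answers of an efficient protocol must contain many combinations that avoid $L$ of these messages. These dependencies then force the answers of different servers to overlap.

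\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\Delta\triangleq K-D$. The $i$th row of a matrix $a$ is $a_i$. Let $\cX$ be a vector space of matrices and $J$ a set of row indices. Then $\cX|_J$ is the space obtained by keeping only the rows in $J$, and
\[
\cX(J)\triangleq\{a\in\cX:\ a_i=0\text{ for all }i\in J\}.
\]
Note that $\dim\cX=\dim\cX|_J+\dim\cX(J)$.

\section{Problem Setup}
\subsection{Models and Assumptions}
Let $N\ge2$ and $L\le D\le K$. Each server stores $X_1,\dots,X_K$, which are independent and uniform row vectors in $\F_q^T$. The \emph{support} $W$ is a uniformly random $D$-subset of $[K]$, with complement $W^c$. The \emph{coefficient matrix} $V\in\F_q^{L\times D}$ has columns indexed by $W$ and is MDS, i.e., any $L$ of its columns are independent. The \emph{demand} is $Z\triangleq VX_W$, where $X_W$ has rows $X_i$, $i\in W$.

In~\cite{HES,KS}, $V$ is uniform over all MDS matrices, and we adopt this convention. Our converse proofs hold for every distribution on MDS matrices.

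\subsection{Privacy and Recoverability Conditions}
The user draws queries $Q_1,\dots,Q_N$ as a random function of $(W,V)$. The tuple $(W,V,Q_{[N]})$ is independent of the messages. Server $n$ returns an answer $A_n$ that is determined by $Q_n$ and the messages. We require:
\begin{itemize}
\item \emph{Joint privacy:} $Q_n$ is independent of $W$, for each $n\in[N]$.
\item \emph{Recoverability:} $H(Z\mid A_{[N]},Q_{[N]},W,V)=0$.
\end{itemize}
A protocol is \emph{linear} if $A_n$ is a list of $\F_q$-linear combinations of the $KT$ message symbols, where $Q_n$ determines the length of the list and the coefficients.

\subsection{Problem Statement}
As in~\cite{EH}, the \emph{rate} is $LT\log_2q/H(A_{[N]})$. An upper bound on this rate also holds when the denominator is $\sum_nH(A_n)$, as in~\cite{KS}. The \emph{linear capacity} $C_{\rm lin}$ is the supremum of the rates of linear protocols over all $q$ and $T$.

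By~\eqref{eq:lower}, the normalized download $1/C_{\rm lin}$ is always less than $N/(N-1)$. We study the \emph{saving}
\[
\varepsilon\triangleq\frac N{N-1}-\frac1{C_{\rm lin}}.
\]
The excess $C_{\rm lin}-(1-1/N)$ lies between $\varepsilon/4$ and $\varepsilon$. In terms of the saving, \eqref{eq:lower} and~\eqref{eq:upper} read
\begin{equation}\label{eq:known}
\frac{N^{-(\Delta+L-1)}}{N-1}\le\varepsilon\le\frac{N^{-\Delta/L}}{N-1},
\end{equation}
where the second inequality assumes $L\mid\Delta$.

\section{Main Results}
Theorems~\ref{thm:exp} and~\ref{thm:all} are proved in Sections~\ref{sec:exp} and~\ref{sec:all}, respectively. Section~\ref{sec:prelim} collects the facts that both proofs use.

\begin{theorem}\label{thm:exp}
For all $N\ge2$ and $L\ge2$ there is a constant $C=C(N,L)$ such that, for all $K\ge D\ge L$, the saving of linear JPLT protocols satisfies
\begin{equation}\label{eq:main}
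\varepsilon\le C\left(\frac{3L^3\ln(4L)}{N^{1/L}\min\{N,D\}^{1-1/L}}\right)^{K-D}.
\end{equation}
In particular, if $D\ge N$, then
\[
\frac{N^{-(K-D+L-1)}}{N-1}\le\varepsilon\le C\left(\frac{3L^3\ln(4L)}{N}\right)^{K-D}.
\]
\end{theorem}

The lower bound here is~\eqref{eq:known}. For the converse, we track the dimension of the part of an answer that avoids $s$ given messages. The standard argument shows that this dimension falls by a factor of about $N$ when $s$ grows by $L$. We show that, for $D\ge N$, it essentially falls by a factor of order $N$ when $s$ grows by one. Otherwise, each answer would contain a large subspace spanned by combinations that avoid $L$ messages from one small subset of $W$. These $N$ subspaces would be nearly independent, and yet nearly equal modulo the demand. An interpolation bound excludes this.

\begin{remark}
The base in~\eqref{eq:main} is smaller than the base $N^{-1/L}$ in~\eqref{eq:known} only when $\min\{N,D\}>(3L^3\ln4L)^{L/(L-1)}$. We have not optimized this constant. For $D$ much smaller than $N$, we do not know whether the order of the base is correct. The next theorem covers small parameters.
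\end{remark}

\begin{theorem}\label{thm:all}
Let $N\ge2$, $L\ge2$ and $K\ge D\ge L+2$.
\begin{itemize}
\item[(a)] If $K-D=mL$ for an integer $m\ge2$, then
\[
C_{\rm lin}\le\Big(1+\frac1N+\dots+\frac1{N^m}+\frac1{288L^2N^{m+1}}\Big)^{-1}.
\]
\item[(b)] Let $\omega_0\in(0,1)$ be the solution of $N\omega_0^L=1-(1-\omega_0)^2/8$, so that $\omega_0<N^{-1/L}$. Then the saving of linear protocols satisfies $\varepsilon\le3L\,\omega_0^{K-D}$.
\end{itemize}
\end{theorem}

The proof evaluates one statistic of a server's answer under two placements of the support. In the first placement, a six-term linear identity shows that the statistic is large. In the second, a dimension count shows that it is small. Joint privacy makes the two expectations equal, which adds a new term to the usual converse recursion.

\begin{remark}
The rate~\eqref{eq:upper} is the capacity of multi-message PIR with $L$ demanded messages and $D-L$ messages of private side information~\cite{SSM}. Theorem~\ref{thm:all}(a) shows that, for linear protocols, the reduction in~\cite{EH,KS} loses rate. Some restriction on the parameters is needed, since linear protocols attain~\eqref{eq:upper} when $L=1$ or $D=L$. Part~(a) makes no claim for $D=L+1$ or $K-D=L$.
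\end{remark}

\section{Linear Protocols as Subspaces}\label{sec:prelim}
Fix a linear protocol. We identify $a\in\F_q^{K\times T}$ with the combination $\sum_i\langle a_i,X_i\rangle$. Let $\cA_n$ be the span of the combinations in $A_n$, which is a function of $Q_n$, and let $\cB\triangleq\cA_1+\dots+\cA_N$. Let $\cU$ be the space of matrices that vanish on $W^c$ and equal $V^{\mathsf T}\Gamma$ on $W$ for some $\Gamma\in\F_q^{L\times T}$. Then $\dim\cU=LT$, and recoverability gives $\cU\subseteq\cB$ almost surely. Since $V$ is MDS,
\begin{equation}\label{eq:mds}
\text{restriction to any $L$-subset of $W$ maps $\cU$ bijectively onto }\F_q^{L\times T}.
\end{equation}

\emph{Sampling.} Order $W$ and $W^c$ uniformly at random, using fresh randomness. All index sets below are read from fixed positions of these two orderings. Their concatenation is a uniform permutation of $[K]$. By joint privacy, it is independent of $Q_n$ for each $n$. Thus the joint law of a \emph{single} space $\cA_n$ and a configuration of index sets does not depend on which of the indices were taken from $W$.

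For $J\subseteq[K]$, define the \emph{redundancy}
\[
\red(J)\triangleq\sum_{n}\dim\cA_n|_J-\dim\cB|_J\ \ge0 .
\]
It is the dimension of the kernel of the sum map $\bigoplus_n\cA_n|_J\to\cB|_J$. For sampled sets with $|J|=t$, $S\subseteq W^c$, $|S|=s$, $Y\subseteq W$ and $|Y|=L$, put
\[
r(t)\triangleq\frac1N\sum_n\Ex\dim\cA_n|_J,\qquad b(s)\triangleq\Ex\dim\cB|_S,\qquad\rho(s)\triangleq\Ex\,\red(S\cup Y).
\]
By the sampling property, $r(t)$ does not depend on $|J\cap W|$.

\begin{lemma}\label{lem:basic}
The reciprocal of the rate is at least $1+b(\Delta)/(LT)$. The function $b$ is nondecreasing and concave, with $b(0)=0$. For $0\le s\le\Delta$, we have $b(s)\ge r(s)$ and
\begin{equation}\label{eq:rec}
Nr(s+L)=LT+b(s)+\rho(s).
\end{equation}
\end{lemma}

\begin{proof}
We have $H(A_{[N]})\ge H(A_{[N]}\mid Q_{[N]})=\Ex\dim\cB\cdot\log_2q$. Since $\cU\subseteq\cB(W^c)$, we also have $\dim\cB\ge LT+\dim\cB|_{W^c}$. This proves the first claim. The function $S\mapsto\dim\cB|_S$ is monotone and submodular, which gives the second. The inequality $b\ge r$ follows from $\cA_n\subseteq\cB$. Finally, by~\eqref{eq:mds}, $\cB|_{S\cup Y}$ contains every matrix that vanishes on $S$. Hence $\dim\cB|_{S\cup Y}=LT+\dim\cB|_S$, which gives~\eqref{eq:rec}.
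\end{proof}

Using only $\rho\ge0$ in~\eqref{eq:rec} gives the recursion of~\cite{SJpir,BU}, and with it~\eqref{eq:upper}.

\section{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}
Define
\[
h(t)\triangleq\frac{LT}{N-1}-r(t),
\]
a nonincreasing function. By Lemma~\ref{lem:basic}, $N/(N-1)$ minus the reciprocal of the rate is at most $h(\Delta)/(LT)$. It therefore suffices to bound $h(\Delta)/(LT)$, and we may assume $h(\Delta)>0$. Lemma~\ref{lem:basic} also gives
\begin{equation}\label{eq:hdecay}
Nh(s+L)\le h(s)\qquad(0\le s\le\Delta).
\end{equation}

\subsection{An Interpolation Bound}
\begin{lemma}\label{lem:interp}
Let $I\subseteq[K]$ and $\Omega=I\cap W$, with $|\Omega|\ge L$. Let $\cG$ be a space of matrices with rows indexed by $I$ that contains $\cU|_I$. Then
\[
\dim\sum_{Y\subseteq\Omega,\ |Y|=L}\cG(Y)\le\big(L(|\Omega|-L)+1\big)\,(\dim\cG-LT).
\]
\end{lemma}

\begin{proof}
Fix an $L$-subset $Y_0$ of $\Omega$. By~\eqref{eq:mds}, $\cG=\cG(Y_0)\oplus\cU|_I$, so $d\triangleq\dim\cG(Y_0)=\dim\cG-LT$. Let $H\subseteq\F_q^T$ be spanned by the rows $g_i$ with $g\in\cG(Y_0)$ and $i\in\Omega$. The rows in $Y_0$ are zero, so $\dim H\le(|\Omega|-L)d$.

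Write an element of $\cG(Y)$ as $g+u$, where $g\in\cG(Y_0)$ and $u\in\cU|_I$ comes from $\Gamma\in\F_q^{L\times T}$. On $Y$ we have $V_Y^{\mathsf T}\Gamma=-g|_Y$, where the submatrix $V_Y$ is invertible. Hence all rows of $\Gamma$ lie in $H$. All the spaces $\cG(Y)$ thus lie in one space of dimension at most $d+L\dim H$.
\end{proof}

\subsection{Optimal Families of Subspaces}
To apply Lemma~\ref{lem:interp}, we must select a part of each answer with two properties. It should be spanned using few indices, and it should be nearly the same for all servers modulo $\cU$. We select it by maximizing a supermodular score. The idea is related to principal partitions of submodular functions~\cite{Fuj}, and to the passage from a hypergraph to a subhypergraph of large minimum degree.

Let $P_1,\dots,P_L$ be disjoint sets of size $M$, and let $\cY=P_1\times\dots\times P_L$. A \emph{line in direction $i$} consists of $M$ points of $\cY$ that agree outside coordinate $i$. Suppose that each $y\in\cY$ is assigned a subspace $\cK_y$ of one finite-dimensional space. A \emph{family} is a choice $E=(E_y)_{y\in\cY}$ of subspaces $E_y\subseteq\cK_y$. For $\cY'\subseteq\cY$, write $E_{\cY'}=\sum_{y\in\cY'}E_y$.

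Fix $\lambda\in(0,1]$. For $\mu>0$, the \emph{score} of $E$ is
\[
\Phi_\mu(E)\triangleq\frac1{M^L}\sum_{y\in\cY}\dim E_y-\frac\lambda{M^{L-1}}\sum_{\text{lines }\ell}\dim E_\ell-\mu\dim E_\cY ,
\]
where the second sum runs over the lines in all $L$ directions. Let $\val_\mu$ be the maximum score. The zero family has score $0$, and $\dim E_y\le\dim E_\cY$. Hence $\val_\mu\ge0$ and $\val_1=0$.

\begin{lemma}\label{lem:fam}
Let $k$ be an integer with $1\le k<\lambda M$, and let $\alpha=(1-(1-\lambda)^k)^L$.
\begin{itemize}
\item[(i)] If $\Phi_\mu(E^n)\ge\val_\mu-\eta_n$ for $n\in[N]$, then the pointwise sum $E^1+\dots+E^N$ has score at least $\val_\mu-\sum_n\eta_n$.
\item[(ii)] If $E$ has maximum score and $\Omega_i\subseteq P_i$ are any $k$-subsets, then $E_{\prod_i(P_i\setminus\Omega_i)}=E_\cY$.
\item[(iii)] If $E$ has maximum score and $\Omega_i\subseteq P_i$ are independent uniform $k$-subsets, then $\Ex\dim E_{\prod_i\Omega_i}\ge\alpha\dim E_\cY$.
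\end{itemize}
\end{lemma}

\begin{proof}
For two families and any $\cY'$, we have $(E+E')_{\cY'}=E_{\cY'}+E'_{\cY'}$ and $(E\cap E')_{\cY'}\subseteq E_{\cY'}\cap E'_{\cY'}$, with equality when $\cY'$ is a point. The dimension formula gives
\[
\Phi_\mu(E+E')\ge\Phi_\mu(E)+\Phi_\mu(E')-\Phi_\mu(E\cap E')\ge\Phi_\mu(E)+\Phi_\mu(E')-\val_\mu .
\]
Part (i) follows by induction.

Now let $E$ have maximum score. For subspaces $F$ and $\Lambda$, write $\dim(F\mid\Lambda)=\dim(F+\Lambda)-\dim\Lambda$. We claim that, for every line $\ell$ and every $\Lambda$,
\begin{equation}\label{eq:dense}
\frac1M\sum_{y\in\ell}\dim(E_y\mid\Lambda)\ge\lambda\dim(E_\ell\mid\Lambda).
\end{equation}
To see this, replace $E_y$ by $E_y\cap\Lambda$ for all $y\in\ell$. The first term of the score falls by $M^{-L}\sum_{y\in\ell}\dim(E_y\mid\Lambda)$. The penalty for $\ell$ falls by at least $\lambda M^{1-L}\dim(E_\ell\mid\Lambda)$, and no penalty grows. Optimality gives~\eqref{eq:dense}.

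For (ii), remove $k$ points from a line $\ell$, and let $\Lambda$ be the span of the spaces at the remaining points. The left side of~\eqref{eq:dense} is at most $(k/M)\dim(E_\ell\mid\Lambda)$. Since $k/M<\lambda$, we get $\Lambda=E_\ell$. Applying this in directions $1,\dots,L$ in turn proves (ii).

For (iii), let $\cY'$ be a union of lines $\ell_1,\dots,\ell_u$ in direction $i$. For $j\in P_i$, let $y(w,j)$ be the point of $\ell_w$ with $i$th coordinate $j$, and let $F_j=\sum_wE_{y(w,j)}$. Given $\Lambda$, put $\Lambda_w=\Lambda+E_{\ell_1}+\dots+E_{\ell_w}$. Adding the summands of $F_j$ one at a time shows that
\[
\dim(F_j\mid\Lambda)\ge\sum_w\dim(E_{y(w,j)}\mid\Lambda_{w-1}).
\]
Averaging over $j$ and using~\eqref{eq:dense},
\[
\frac1M\sum_{j\in P_i}\dim(F_j\mid\Lambda)\ge\lambda\sum_w\dim(E_{\ell_w}\mid\Lambda_{w-1})=\lambda\dim(E_{\cY'}\mid\Lambda).
\]
Draw the elements of $\Omega_i$ one by one, and let $\Lambda$ be the sum of the spaces $F_j$ drawn so far. Indices already drawn contribute zero to the left side, so the average over the remaining indices is at least as large. Each draw therefore multiplies the expected codimension of $\Lambda$ in $E_{\cY'}$ by at most $1-\lambda$. Hence
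\[
\Ex\dim\sum_{j\in\Omega_i}F_j\ge\big(1-(1-\lambda)^k\big)\dim E_{\cY'}.
\]
Apply this for $i=1,\dots,L$ to $\cY'=\Omega_1\times\dots\times\Omega_{i-1}\times P_i\times\dots\times P_L$, conditionally on $\Omega_1,\dots,\Omega_{i-1}$.
\end{proof}

\subsection{A Single-Message Recursion}
\begin{lemma}\label{lem:step}
Let $k\ge1$ be an integer with $Lk\le D$, and let $\lambda\in(0,1]$. Put $\alpha=(1-(1-\lambda)^k)^L$ and $R=L^2(k-1)+1$, and suppose that $N\alpha>R$. For every $\theta>0$ there is an integer $M$, depending only on $N,L,k,\lambda,\theta$, such that every linear protocol with $h(\Delta)>0$ satisfies
\begin{equation}\label{eq:step}
h(s+L)\le\lambda L\,h(s+L-1)+\theta\,h(s)\qquad(0\le s\le\Delta-LM).
\end{equation}
\end{lemma}

\begin{proof}
Take $M>k/\lambda$, to be fixed at the end, and let $\eta=h(s)/M$. The constants implied by $O(\cdot)$ depend only on $N,L,k,\lambda$.

Sample disjoint sets $S,P_1,\dots,P_L$ with $|S|=s$ and $|P_i|=M$, such that $S\subseteq W^c$ and each $\Omega_i\triangleq P_i\cap W$ has size $k$. Put
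\[
I=S\cup P_1\cup\dots\cup P_L,\qquad\Omega=\Omega_1\cup\dots\cup\Omega_L,\qquad I^\circ=I\setminus\Omega .
\]
By the sampling property, for each $n$, the sets $\Omega_i$ are independent uniform $k$-subsets of the $P_i$, given $(Q_n,S,P_1,\dots,P_L)$. For the rest of this proof, $\cA_n$, $\cB$ and $\cU$ denote their restrictions to $I$. We write $p$ for the further restriction to $I^\circ$, and we regard each $y\in\cY$ as a set of $L$ indices.

\textbf{Step 1: Error terms.} Define the nonnegative quantities
\begin{gather*}
e=\dim\cB(I^\circ)-LT,\qquad m_n=\dim p\cB-\dim p\cA_n,\qquad z_n=\dim\cA_n(I^\circ),\\
w_n=\frac1{M^L}\sum_{y:\,y\cap\Omega\ne\emptyset}\dim\cA_n(S\cup y).
\end{gather*}
Since $|I|\le\Delta$, we have $h(|I|)>0$. By~\eqref{eq:hdecay},
\begin{equation}\label{eq:zeta}
0<h(|I|)\le h(|I^\circ|)\le N^{-(M-k)}h(s)=O(\eta).
\end{equation}
From the definitions, $\red(I)+e+m_n=\sum_{n'}\dim\cA_{n'}-LT-\dim p\cA_n$. Averaged over $n$, this has expectation
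\[
Nr(|I|)-LT-r(|I^\circ|)=h(|I^\circ|)-Nh(|I|).
\]
The average of $\Ex z_n$ is $h(|I^\circ|)-h(|I|)$. Given $(Q_n,S,P_1,\dots,P_L)$, each $y$ meets $\Omega$ with probability at most $Lk/M$. So the average of $\Ex w_n$ is at most $(Lk/M)h(s+L)$. Consequently,
\begin{equation}\label{eq:err}
\red(I),\ e,\ m_n,\ z_n,\ w_n\quad\text{all have expectation }O(\eta).
\end{equation}

\textbf{Step 2: The selected subspaces have a large sum modulo the demand.} For server $n$, consider families with $\cK_y=\cA_n(S\cup y)$, and let $\val^n_\mu$ be their maximum score. Fix $\mu\in(0,1]$. Choose a maximizer $E^n$ by a fixed rule that uses only $(Q_n,S,P_1,\dots,P_L)$. Put
\[
v(\mu)=\frac1N\sum_n\Ex\val^n_\mu,\qquad x=\frac1N\sum_n\Ex\dim E^n_\cY,\qquad\cG=\cU+\sum_nE^n_\cY .
\]
For $y\in\prod_i\Omega_i$ we have $E^n_y\subseteq\cG(y)$. The kernel of $p$ on $\cG$ lies in $\cB(I^\circ)$, so $\dim\cG-LT\le\dim p\cG+e$. Lemma~\ref{lem:interp}, with $|\Omega|=Lk$, now gives
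\[
\sum_n\dim E^n_{\prod_i\Omega_i}\le\red(I)+\dim\sum_nE^n_{\prod_i\Omega_i}\le\red(I)+R\,(\dim p\cG+e).
\]
By Lemma~\ref{lem:fam}(iii), applied to each server separately, the left side has expectation at least $N\alpha x$. Let $c=\sqrt{N\alpha/R}>1$. By~\eqref{eq:err},
\begin{equation}\label{eq:big}
\Ex\dim p\cG\ge c^2x-O(\eta).
\end{equation}

\textbf{Step 3: Their sum is still nearly optimal.} Consider a further collection of families, with $\cK_y=(p\cB)(S\cup y)$ if $y\cap\Omega=\emptyset$ and $\cK_y=0$ otherwise. We call them \emph{common} families, and denote their maximum score by $\val^\circ_\mu$.

Let $\iota:p\cA_n\to\cA_n$ be a linear right inverse of $p$. A common family $E$ yields the family $\iota(E_y\cap p\cA_n)$ for server $n$. Each member loses at most $m_n$ dimensions, and no span gains dimension. Hence, for every $\mu'>0$,
\begin{equation}\label{eq:t1}
\val^n_{\mu'}\ge\val^\circ_{\mu'}-m_n .
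\end{equation}
Conversely, define the common family $\bar E^n$ by $\bar E^n_y=pE^n_y$ if $y\cap\Omega=\emptyset$, and $\bar E^n_y=0$ otherwise. Again no span gains dimension, so
\begin{equation}\label{eq:t2}
\val^\circ_\mu\ge\Phi_\mu(\bar E^n)\ge\val^n_\mu-z_n-w_n\ge\val^\circ_\mu-(m_n+z_n+w_n).
\end{equation}
Let $\bar E=\bar E^1+\dots+\bar E^N$. Lemma~\ref{lem:fam}(ii) and $p\cU=0$ give $\bar E_\cY=p\cG$. By Lemma~\ref{lem:fam}(i),
\[
\val^\circ_{\mu/c}\ge\Phi_{\mu/c}(\bar E)\ge\val^\circ_\mu-\sum_n(m_n+z_n+w_n)+\mu\Big(1-\frac1c\Big)\dim p\cG .
\]
Take expectations and use~\eqref{eq:err}--\eqref{eq:t2}. This gives
\begin{equation}\label{eq:gain}
v(\mu/c)-v(\mu)\ge c(c-1)\mu x-O(\eta).
\end{equation}

\textbf{Step 4: Conclusion.} Evaluating $E^n$ at the parameter $c\mu$ gives $v(\mu)-v(c\mu)\le(c-1)\mu x$. Let $\delta_j=v(c^{-j})-v(c^{1-j})$. By~\eqref{eq:gain} with $\mu=c^{-j}$, there is a constant $C_1=C_1(N,L,k,\lambda)$ such that
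\[
\delta_{j+1}-C_1\eta\ge c\,(\delta_j-C_1\eta)\qquad(j\ge0).
\]
The $\delta_j$ are bounded, because $0\le v\le KT$. Therefore $\delta_j\le C_1\eta$ for all $j$. Since $v(1)=0$, we obtain $v(c^{-t})\le tC_1\eta$ for every integer $t\ge1$.

On the other hand, consider the family $E_y=\cA_n(S\cup y)$. Its span over a line vanishes on $S$ and on the $L-1$ fixed indices of that line. Its total span vanishes on $S$. For a sampled set $J\subseteq I$, the average of $\Ex\dim\cA_n(J)$ over $n$ is $h(|J|)-h(|I|)$. Hence, by~\eqref{eq:zeta},
\[
v(c^{-t})\ge h(s+L)-\lambda L\,h(s+L-1)-c^{-t}h(s)-O(\eta).
\]
Combining the two bounds on $v(c^{-t})$,
\[
h(s+L)\le\lambda L\,h(s+L-1)+\big(c^{-t}+O(t/M)\big)h(s).
\]
Choosing first $t$ and then $M$ large enough proves~\eqref{eq:step}.
\end{proof}

\subsection{Choice of Parameters}
Suppose that $k$ and $\lambda$ satisfy the hypotheses of Lemma~\ref{lem:step}, and that $\lambda L<\omega<1$. Apply the lemma with $\theta=\omega^{L-1}(\omega-\lambda L)$. The bound $h(t)\le h(0)\,\omega^{t-L+1}$ holds for $t<L$ by monotonicity. By~\eqref{eq:step} and induction, it holds for all $t\le\Delta-LM+L$. Since $h$ is nonincreasing and $h(0)=LT/(N-1)$, it follows that
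\begin{equation}\label{eq:general}
\varepsilon\le\frac{\omega^{\Delta-LM}}{N-1}.
\end{equation}
(For $\Delta<LM$ this is trivial.)

Now let $\omega$ be the base in~\eqref{eq:main}. If $\omega\ge1$, the theorem is trivial, so assume $\omega<1$. Put $n_0=\min\{N,D\}\ge2$ and
\[
k=\Big\lceil\frac{n_0}{2L^2}\Big\rceil,\qquad\lambda=\Big(\frac{n_0}N\Big)^{1/L}\frac{\ln(4L)}k .
\]
Then $\lambda L\le2\omega/3$, and in particular $\lambda<1$. Either $k=1$ or $k\le n_0/L^2$, so $Lk\le D$. The integer $2L^2(k-1)$ is less than $n_0$, so $R\le(n_0+1)/2\le3n_0/4$. By the concavity of $1-e^{-u}$,
\[
1-(1-\lambda)^k>1-e^{-\lambda k}\ge\Big(\frac{n_0}N\Big)^{1/L}\Big(1-\frac1{4L}\Big).
\]
Thus $N\alpha>n_0(1-1/(4L))^L\ge3n_0/4\ge R$, and~\eqref{eq:general} applies. For fixed $N$ and $L$, the number $n_0$ takes finitely many values. Hence $\omega^{-LM}$ is bounded in terms of $N$ and $L$, which proves Theorem~\ref{thm:exp}.

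\section{Proof of Theorem~\ref{thm:all}}\label{sec:all}
Throughout this section, $L\ge2$ and $D\ge L+2$.

\subsection{A Six-Term Identity}
Let $I\subseteq[K]$ be such that $I\cap W$ consists of an $(L-2)$-set $Y_0$ and four more indices, which we label $1,2,3,4$. Let $a$ be a matrix with rows indexed by $I$ that vanishes outside these four rows. By~\eqref{eq:mds}, there is a unique $a^{ij}\in a+\cU|_I$ that vanishes on $Y_0\cup\{i,j\}$. The following identity is an algebraic form of the Newton--Gauss theorem on complete quadrilaterals.

\begin{lemma}\label{lem:six}
The matrix $a^{12}$ is an $\F_q$-linear combination of $a^{13},a^{14},a^{23},a^{24},a^{34}$.
\end{lemma}

\begin{proof}
The words in the row space of $V$ that vanish on $Y_0$ form a $[4,2]$ MDS code on the indices $1,2,3,4$. Let $[ij]\ne0$ denote the $2\times2$ minors of a generator matrix of this code. We claim that
\begin{equation}\label{eq:six}
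[12][34](a^{12}+a^{34})-[13][24](a^{13}+a^{24})+[14][23](a^{14}+a^{23})=0 .
\end{equation}
All terms vanish outside the four labeled rows. Permuting the labels changes the left side at most by a sign, so it suffices to check row $1$. For $2\le i<j\le4$, Cramer's rule gives
\[
[ij]\,(a^{ij})_1=[ij]a_1-[1j]a_i+[1i]a_j .
\]
Row $1$ of the left side of~\eqref{eq:six} is therefore
\[
[12]\big([34]a_1-[14]a_3+[13]a_4\big)-[13]\big([24]a_1-[14]a_2+[12]a_4\big)+[14]\big([23]a_1-[13]a_2+[12]a_3\big).
\]
The terms in $a_2,a_3,a_4$ cancel. The coefficient of $a_1$ is zero by the Pl\"ucker relation.
\end{proof}

\subsection{A Lower Bound on the Redundancy}
\begin{lemma}\label{lem:curv}
For $0\le s\le\Delta-2$,
\[
2b(s+1)-b(s)-b(s+2)\le8\rho(s).
\]
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{eq:subadd}
\red(J\cup J')\le\red(J)+\red(J').
\end{equation}
Indeed, restriction embeds the kernel of the sum map for $J\cup J'$ in the direct sum of the kernels for $J$ and $J'$.

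Sample disjoint sets $S$ and $Y_0$ of sizes $s$ and $L-2$, and four further indices labeled $1,2,3,4$. Let $I$ be their union, and put $J_{ij}=S\cup Y_0\cup\{i,j\}$. Restrict all spaces to $I$. Let $\cA=\bigoplus_n\cA_n$ be the external direct sum, let $\cA(J)=\bigoplus_n\cA_n(J)$, and let $\pi:\cA\to\cB$ be the sum map. Then $\dim\ker\pi=\red(I)$. The quotient $\pi^{-1}(\cB(J))/\cA(J)$ is the kernel of the sum map for $J$. Hence
\begin{equation}\label{eq:codim}
\pi\cA(J)\text{ has codimension at most $\red(J)$ in }\cB(J).
\end{equation}
Define
\[
\cM=\cA(J_{12})\cap\big(\cA(S\cup\{3\})+\cA(S\cup\{4\})\big).
\]
This space is a direct sum of $N$ spaces, the $n$th of which depends only on $\cA_n$ and the sampled indices. So $\Ex\dim\cM$ is the same under both of the following placements.

\emph{First placement: $I\cap W=Y_0\cup\{1,2,3,4\}$.} For each pair $ij\ne12$, the linear map $a\mapsto(\pi a)^{ij}$ sends $\cA(J_{12})$ into $\cB(J_{ij})$, because $\cU\subseteq\cB$. Consider those $a\in\cA(J_{12})$ with $(\pi a)^{ij}\in\pi\cA(J_{ij})$ for all five pairs. By~\eqref{eq:codim}, they form a subspace of codimension at most $\sum_{ij\ne12}\red(J_{ij})$.

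Each of the five pairs contains $3$ or $4$, and $\pi a=(\pi a)^{12}$. By Lemma~\ref{lem:six}, every such $a$ lies in $\cA(S\cup\{3\})+\cA(S\cup\{4\})+\ker\pi$. Therefore
\[
\dim\cA(J_{12})-\dim\cM\le\sum_{ij\ne12}\red(J_{ij})+\red(I).
\]
By~\eqref{eq:subadd}, $\red(I)\le\red(J_{12})+\red(J_{34})$. Taking expectations,
\begin{equation}\label{eq:Mlow}
\Ex\dim\cM\ge Nr(s+L+2)-Nr(s+L)-7\rho(s).
\end{equation}

\emph{Second placement: $I\cap W=Y_0\cup\{1,2\}$.} By~\eqref{eq:mds}, $\cB$ is now closed under setting the rows in $I\cap W$ to zero. This operation fixes every element of $\pi\cM$, so
\[
\pi\cM\subseteq\cB(J_{12}\cup\{3\})+\cB(J_{12}\cup\{4\}).
\]
Each summand has expected dimension $b(s+2)-b(s+1)$. Also, $\Ex\dim\ker\pi=Nr(s+L+2)-LT-b(s+2)$ by~\eqref{eq:rec}. Hence
\begin{equation}\label{eq:Mup}
\Ex\dim\cM\le Nr(s+L+2)-LT+b(s+2)-2b(s+1).
\end{equation}
Comparing~\eqref{eq:Mlow} with~\eqref{eq:Mup}, and substituting~\eqref{eq:rec} for $Nr(s+L)$, proves the lemma.
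\end{proof}

Since $r\le b$, equation~\eqref{eq:rec} also gives
\begin{equation}\label{eq:rhob}
0\le\rho(s)\le Nb(s+L)-LT-b(s)\qquad(0\le s\le\Delta-L).
\end{equation}

\subsection{Proof of Part (a)}
Put $\beta=b(L)-LT/N$ and $\gamma=Nb(2L)-LT-b(L)$. Both are nonnegative by~\eqref{eq:rhob}. With $\sigma=\beta+\gamma$, we have
\begin{equation}\label{eq:b2L}
b(2L)=\frac{LT}N+\frac{LT}{N^2}+\frac\sigma N .
\end{equation}
We bound $\sigma$ from below using the nonincreasing slopes $d_s=b(s+1)-b(s)$.

For $L\le s\le2L-2$, an $s$-set is a union of two $L$-sets. By~\eqref{eq:subadd} and~\eqref{eq:rhob}, $\rho(s)\le2\rho(L)\le2\gamma$. Summing Lemma~\ref{lem:curv} over these $s$ gives
\begin{equation}\label{eq:flat}
d_L-d_{2L-1}\le16(L-1)\gamma .
\end{equation}
Since $Ld_L\ge b(2L)-b(L)\ge LT/N^2-\beta$, it follows that
\begin{equation}\label{eq:last}
d_{2L-1}\ge\frac T{N^2}-16(L-1)\sigma .
\end{equation}
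At $s=L-1$, inequality~\eqref{eq:rhob} reads
\begin{equation}\label{eq:kink}
0\le\rho(L-1)\le\gamma+d_{L-1}-Nd_{2L-1}.
\end{equation}
Together with~\eqref{eq:last} and $d_{L-1}\le b(L)/L=T/N+\beta/L$, this gives $\rho(L-1)\le16NL\sigma$.

Inequality~\eqref{eq:kink} also gives $d_{L-1}\ge Nd_{2L-1}-\gamma$. With~\eqref{eq:flat} and~\eqref{eq:last},
\[
d_{L-1}-d_L\ge(N-1)d_{2L-1}-\gamma-16(L-1)\gamma\ge\frac{(N-1)T}{N^2}-16NL\sigma .
\]
By Lemma~\ref{lem:curv} at $s=L-1$, the left side is at most $8\rho(L-1)\le128NL\sigma$. Hence
\[
\sigma\ge\frac{(N-1)T}{144N^3L}\ge\frac T{288N^2L}.
\]
Starting from~\eqref{eq:b2L} and iterating~\eqref{eq:rhob},
\[
\frac{b(mL)}{LT}\ge\frac1N+\dots+\frac1{N^m}+\frac\sigma{LTN^{m-1}}.
\]
Part (a) now follows from Lemma~\ref{lem:basic}.

\subsection{Proof of Part (b)}
Write $\omega=\omega_0$, so that $8N\omega^L=7+2\omega-\omega^2$. This equation has exactly one solution in $(0,1)$, because $(7+2u-u^2)/u^L$ decreases from $\infty$ to $8$ on that interval. Note that $\omega^L\ge7/(8N)$.

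If $\Delta<L$, the claim follows from $\varepsilon\le1/(N-1)$. Let $\Delta\ge L$, and put $g(s)=LT/(N-1)-b(s)$. By Lemma~\ref{lem:basic}, it suffices to bound $g(\Delta)/(LT)$. We may assume $g(\Delta)>0$, so that $0<g(s)\le g(0)$ for all $s\le\Delta$. Lemma~\ref{lem:curv} and~\eqref{eq:rhob} give
\[
7g(s)+2g(s+1)-g(s+2)-8Ng(s+L)\ge0\qquad(0\le s\le\Delta-L).
\]
Multiply by $\omega^{-s}$ and sum over $s$. The coefficient of $g(t)$ in the sum is at most $9\omega^{-L}$ for $t<L$. By the equation for $\omega$, it is nonpositive for $t\ge L$. For $t=\Delta$, it is at most $-8N\omega^{L-\Delta}$. Therefore
\[
\frac{g(\Delta)}{LT}\le\frac{9L\,\omega^{\Delta-2L}}{8N(N-1)}\le\frac{72}{49}\cdot\frac N{N-1}\,L\,\omega^\Delta\le3L\,\omega^\Delta .
\]
This completes the proof of Theorem~\ref{thm:all}.

\section{Examples}
\begin{example}
The smallest case of Theorem~\ref{thm:all}(a) is $N=2$, $K=8$, $D=4$, $L=2$. The bound~\eqref{eq:upper} equals $4/7$, whereas $C_{\rm lin}\le(7/4+1/9216)^{-1}$. For the same $N,D,L$ and growing $K$, part~(b) gives the base $\omega_0=(1+\sqrt{120})/17\approx0.703$, compared with $2^{-1/2}\approx0.707$.

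To see the underlying dependency, take $q=5$, $T=1$ and
\[
V=\begin{bmatrix}1&1&1&1\\0&1&2&3\end{bmatrix},\qquad a=(0,0,1,0)^{\mathsf T}.
\]
Then $a^{12}=a^{14}=a^{24}=a$, and
\[
a^{13}=(0,2,0,1)^{\mathsf T},\qquad a^{23}=(1,0,0,3)^{\mathsf T},\qquad a^{34}=(2,3,0,0)^{\mathsf T}.
\]
Identity~\eqref{eq:six} becomes $(a^{12}+a^{34})+(a^{13}+a^{24})+3(a^{14}+a^{23})=0$ over $\F_5$.
\end{example}

\begin{example}
Let $L=2$ and $D\ge N$. The bounds~\eqref{eq:known} place the base of the saving between $1/N$ and $1/\sqrt N$. Theorem~\ref{thm:exp} narrows this to between $1/N$ and $50/N$.

For specific parameters, Lemma~\ref{lem:step} gives better constants. Take $N=1000$ and any $D\ge140$, with $k=70$ and $\lambda=0.011$. Then $R=277$ and $N\alpha>290$. By~\eqref{eq:general}, $\varepsilon=O(0.023^{K-D})$, whereas $1/\sqrt N\approx0.032$.
\end{example}

\begin{thebibliography}{9}
\bibitem{HES} A.~Heidarzadeh, N.~Esmati, and A.~Sprintson, ``Single-server private linear transformation: The joint privacy case,'' arXiv:2106.05220, 2021.
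\bibitem{EH} N.~Esmati and A.~Heidarzadeh, ``Multi-server private linear computation with joint and individual privacy guarantees,'' arXiv:2108.09271, 2021.
\bibitem{KS} F.~Kazemi and A.~Sprintson, ``Multi-server private linear transformation with joint privacy,'' arXiv:2108.09843, 2021.
\bibitem{SSM} S.~P. Shariatpanahi, M.~J. Siavoshani, and M.~A. Maddah-Ali, ``Multi-message private information retrieval with private side information,'' in \emph{Proc. IEEE Information Theory Workshop}, 2018.
\bibitem{SJpc} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.
\bibitem{BU} K.~Banawan and S.~Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, 2018.
\bibitem{GWJ} A.~Gholami, K.~Wan, T.~Jahani-Nezhad, H.~Sun, M.~Ji, and G.~Caire, ``Fundamental limits of multi-message private computation,'' arXiv:2305.05332, 2023.
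\bibitem{SJpir} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{Fuj} S.~Fujishige, \emph{Submodular Functions and Optimization}, 2nd ed. Elsevier, 2005.
\end{thebibliography}

\end{document}
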